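# An inverse-square law for the rescaling algorithm in semi-infinite linear programming

Claude

*Autonomous unpublished manuscript*

We study the speed of the rescaling (affine scaling) algorithm of Ferris and Philpott, with exact integration, on nondegenerate problems whose optimal slack vanishes both at an endpoint and inside the index interval. For a class of one-sided $L_1$-approximation problems containing their test problem, the error after $k$ iterations is at least a positive multiple of $k^{-2}$. This holds from every interior starting point and for all step fractions bounded away from one, and the exponent is sharp. For Chebyshev approximation of $s^m$, $m\ge2$, with step fraction $\alpha$, the relative error is asymptotic to $(\pi m/2\alpha k)^2$. This holds from any given interior point if $\alpha$ is small enough, and for any $\alpha\in(0,1)$ from all but a vanishing proportion of the points near the optimum. No smooth positive weight in the inner product changes the exponent. For the Chebyshev problem, the weight $(s(1-s))^{-1/2}$ restores linear convergence from well-centred points near the optimum.

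*Key words:* Semi-infinite linear programming, affine scaling, lower bounds, Chebyshev approximation, one-sided approximation.

## 1. Introduction

The rescaling algorithm of Dikin [5] converges linearly on finite linear programs. If each step covers a fixed fraction $\alpha\le 2/3$ of the distance to the boundary, the error is asymptotically multiplied by $1-\alpha$ per step (Tsuchiya and Muramatsu [13]).

Ferris and Philpott [6] extended the algorithm to a continuum of constraints by projecting in an integral inner product, and tested it on Chebyshev and one-sided $L_1$-approximation. On a fixed grid they proved convergence under a rank condition, and gave a linear rate which depends on the grid. They traced the poor performance of their implementation to the scaling of the inner product, and returned to the relation between the continuous and discrete methods in [7].

The closest later result is due to Vanderbei [15]. In his example the continuous trajectories reach the optimum, but for each step size some starting points lead the algorithm to a nonoptimal point. Powell [10] used constraints tangent to a circle to slow down Karmarkar's algorithm, and Muramatsu [9] showed that rescaling can fail in semidefinite programming. Todd [12] and Tunçel and Todd [14] examined the semi-infinite limits of interior point methods, and Schättler [11] developed a method of analytic centres.

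In this paper we ask how fast the algorithm can be when it does converge. On the two test problems of [6] we find an obstruction which shorter steps do not remove. The slack at an active endpoint decreases geometrically and restricts every step, while the slacks at the interior active points decrease only like $k^{-2}$. We know of no earlier rate result of this kind.

Let $S$ be a disjoint union of finitely many copies of $[0,1]$, and let $a:S\to\mathbb R^n$ and $b:S\to\mathbb R$ be $C^\infty$. The problem is

$$\text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad z(s):=a(s)^{\mathrm T}x-b(s)\ge0,\quad s\in S.$$

We call $x$ *interior* if $z>0$ on $S$. Fix a positive semidefinite matrix $R$ and a weight

$$w(s)=w_0(s)\,(s(1-s))^{-\beta},\qquad 0\le\beta<1,$$

with $w_0$ smooth and positive on $S$.

**The algorithm**

*Step 0.* Choose an interior point $x^{(0)}$ and put $k=0$.

*Step 1.* At $x=x^{(k)}$ compute

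$$H=R+\int_S \frac{aa^{\mathrm T}}{z^2}\,w\,ds,\qquad d=-H^{-1}c,\qquad p(s)=a(s)^{\mathrm T}d.$$

*Step 2.* Choose $\alpha_k\in(0,1)$ and put $h=\alpha_k/\max_S(-p/z)$.

*Step 3.* Put $x^{(k+1)}=x+hd$, increase $k$, and go to Step 1.

The method of [6, Section 2] has $R=I$, $w=1$ and constant $\alpha_k$. We allow the fractions to be chosen by any rule, subject to

$$\alpha_k\le\bar\alpha<1,\qquad A_k:=\alpha_0+\dots+\alpha_{k-1}\to\infty ,$$

where $\bar\alpha$ is arbitrary but fixed. The resulting sequence is called a *run*. (If $A_k$ stays bounded, the iterates cannot approach the optimum; see (2) below.) Note that $A_k\le k$.

Section 2 proves the inverse-square law for $\beta=0$, with its best constant. The lower bound for $L_1$-approximation covers every run. The exact asymptotics for Chebyshev approximation cover every run which enters an explicit open set. Section 3 treats the Chebyshev problem with $\beta>0$, and Section 4 draws a consequence for discretizations.

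## 2. Semi-infinite linear programming

### 2.1. Problem formulation

We make three assumptions, which are verified for the approximation problems in Sections 2.3 and 2.4.

**Assumption 1.** There is an interior point.

**Assumption 2.** There is a feasible $x^*$ whose slack $z^*$ has finitely many zeros. These consist of points $t_i$, $i\in I$, inside the intervals and endpoints $t_j$, $j\in J$, with both $I$ and $J$ nonempty. Moreover

$$\kappa_i:=\tfrac12 (z^*)''(t_i)>0,\qquad \sigma_j:=|(z^*)'(t_j)|>0,\qquad c=\sum_{l\in I\cup J}y_l\,a(t_l)\ \text{ with all } y_l>0 .$$

Throughout, $i$ ranges over $I$, $j$ over $J$, and $l$ over $I\cup J$.

**Assumption 3.** One of the following holds.

(V) The vectors $a(t_l)$ form a basis of $\mathbb R^n$.

(H) The vectors $a(t_l)$ and $a'(t_i)$ together form a basis of $\mathbb R^n$.

The error of a feasible point is

$$g=c^{\mathrm T}(x-x^*)=\sum_l y_l z(t_l), \tag{1}$$

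and $g_k$ denotes the error of $x^{(k)}$. If $g=0$ then $z(t_l)=z'(t_i)=0$, so $x=x^*$. The feasible level sets of $g$ are therefore compact and shrink to $x^*$.

Assumption 3 makes $H$ positive definite. Hence $c^{\mathrm T}d<0$, some $p(t_l)$ is negative, and Step 2 is well defined. A superscript $+$ marks values after one step with fraction $\alpha$. We have

$$z^+\ge(1-\alpha)z,\qquad (1-\alpha)g\le g^+<g. \tag{2}$$

All local estimates below concern interior points with $g$ small. Their constants depend only on the problem, $R$, $w$ and $\bar\alpha$, unless we say otherwise. We write $F\asymp G$ when $F=O(G)$ and $G=O(F)$.

By (1), $|x-x^*|=O(g)$ in case (V). Since $z\ge0$ and $z''$ is bounded, $z'(t_i)=O(\sqrt{z(t_i)})$. Thus $|x-x^*|=O(\sqrt g)$ in case (H).

We use the standard local reduction [8]. Choose small disjoint closed intervals $U_l$, neighbourhoods of the $t_l$ in $S$. For $x$ near $x^*$ we then have $z''\ge\kappa_i$ on $U_i$, the inward derivative of $z$ is at least $\sigma_j/2$ on $U_j$, and $z$ is bounded away from zero elsewhere. Let $s_l$ minimize $z$ on $U_l$, so that $s_j=t_j$, and put

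$$\varepsilon_l=z(s_l),\qquad \zeta_i=z(t_i),\qquad \xi_i=t_i-s_i .$$

Then $\varepsilon_l=O(g)$, $\xi_i=O(|x-x^*|)$, and

$$\zeta_i=\varepsilon_i+\kappa_i\xi_i^2(1+O(\sqrt g)). \tag{3}$$

In particular,

$$g=\sum_l y_l\varepsilon_l+O(g^2)\quad\text{in case (V)}. \tag{4}$$

Closeness to the constraints is measured by

$$\Lambda_i=\varepsilon_i^{-1/2},\qquad \Lambda_j=\begin{cases}\log(1/\varepsilon_j),&\beta=0,\\ \varepsilon_j^{-\beta},&\beta>0,\end{cases}\qquad \Lambda=\max_l\Lambda_l .$$

Finally, put $\omega_i=y_i\sqrt{\kappa_i}/(\pi w(t_i))$ and, when $\beta=0$,

$$\lambda_j=\frac{y_j\sigma_j}{w(t_j)},\qquad \lambda=\max_j\lambda_j,\qquad K=\lambda^2\sum_i\frac{y_i}{\omega_i^2}. \tag{5}$$

This $K$ is the constant in the inverse-square law. It does not depend on $R$, and it is unchanged when $w$ is multiplied by a scalar.

### 2.2. A description of the search direction

Write $u=s-s_i$ on $U_i$ and $u=|s-t_j|$ on $U_j$. For $e=0,1,\dots$, let $M_{l,e}=\int_{U_l}u^e w z^{-2}\,ds$.

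**Lemma 1.** *We have*

$$M_{i,0}=\frac{y_i}{2\omega_i}\varepsilon_i^{-3/2}(1+O(g^{1/3})),\qquad M_{i,2}=\frac{y_i}{2\omega_i\kappa_i}\varepsilon_i^{-1/2}(1+O(g^{1/3})),$$

$$M_{j,0}=\frac{y_j}{\lambda_j}\varepsilon_j^{-1-\beta}(1+O(g^{1/3})),$$

*where $\lambda_j$ is a positive constant, given by (5) if $\beta=0$. Also $M_{l,1}=O(\Lambda_l)$ and $\int_{U_l}w/z\asymp\Lambda_l$. The quantities $M_{i,3}$, $M_{i,4}$, $M_{j,2}$ and $\int_{U_i}uw/z$ are $O(1)$.*

**Proof.** Put $z_0=\varepsilon_i+\frac12z''(s_i)u^2$ on $U_i$ and $z_0=\varepsilon_j+|z'(t_j)|u$ on $U_j$. The coefficients of $u^2$ and $u$ differ from $\kappa_i$ and $\sigma_j$ by $O(\sqrt g)$, and $z_0/z=1+O(|u|)$. Replacing $z$ by $z_0$, and $w$ by $w(s_i)$ or $w_0(t_j)u^{-\beta}$, therefore causes a relative error $O(|u|)$ in each integrand.

After this replacement the odd powers of $u$ on $U_i$ integrate to $O(1)$. For the even powers use

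$$\int_{\mathbb R}\frac{du}{(\varepsilon+\kappa u^2)^2}=\frac{\pi}{2\kappa^{1/2}\varepsilon^{3/2}},\qquad \int_{\mathbb R}\frac{u^2\,du}{(\varepsilon+\kappa u^2)^2}=\frac{\pi}{2\kappa^{3/2}\varepsilon^{1/2}},$$

and $\int_{U_i}z_0^{-1}\asymp\varepsilon_i^{-1/2}$. The errors are controlled by $\int_{U_i}u^2/z_0=O(1)$ and by $\int_{U_i}|u|^ez_0^{-2}$. The latter is $O(\varepsilon_i^{-1})$, $O(\varepsilon_i^{-1/2})$, $O(\log(1/\varepsilon_i))$ and $O(1)$ for $e=1,2,3,4$ respectively.

On $U_j$ use

$$\int_0^\infty\frac{u^{-\beta}\,du}{(\varepsilon+\sigma u)^2}=\sigma^{\beta-1}\varepsilon^{-1-\beta}\int_0^\infty\frac{v^{-\beta}\,dv}{(1+v)^2},$$

together with $u=O(z_0)$ and $\int_{U_j}u^{-\beta}/z_0\asymp\Lambda_j$. □

We now define the dual estimates $\mu_l,\nu_i$, the relative rates of decrease $r_l$, and an error term $X$:

$$\mu_l=-p(s_l)M_{l,0},\qquad \nu_i=-p'(s_i)M_{i,2},\qquad r_l=-\frac{p(s_l)}{\varepsilon_l},\qquad X=\sum_l|\mu_l|\,\varepsilon_l\log\frac1{\varepsilon_l}.$$

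Step 2 gives $hr_l\le\alpha$ for every $l$.

**Lemma 2.** *If $q=a^{\mathrm T}v$ with $|v|=O(1)$, then*

$$\sum_l\mu_lq(s_l)+\sum_i\nu_iq'(s_i)=\sum_ly_lq(t_l)+O\Big(X+|d|+|d|\sum_l\Lambda_l|q(s_l)|\Big). \tag{6}$$

*One step gives*

$$\varepsilon_j^+/\varepsilon_j=1-hr_j,\qquad \varepsilon_i^+/\varepsilon_i=1-hr_i+O(h^2\nu_i^2). \tag{7}$$

*If $\max_l r_l\ge0$, then*

$$\alpha/h=\max_lr_l+O\Big(|d|+\sum_i|\nu_i|\Big). \tag{8}$$

**Proof.** The equation $v^{\mathrm T}Hd=-v^{\mathrm T}c$ gives

$$\sum_l\int_{U_l}pq\,wz^{-2}=-\sum_ly_lq(t_l)+O(|d|).$$

Expand $pq$ at $s_l$, through degree three on $U_i$ and degree one on $U_j$. The constant term contributes $-\mu_lq(s_l)$.

The linear coefficient is $O(|p(s_l)|+|d||q(s_l)|)$. On $U_i$, the quadratic coefficient is $p'(s_i)q'(s_i)$, which contributes $-\nu_iq'(s_i)$, plus a term with this same bound. These error terms multiply moments of size $O(\Lambda_l)$, and $|p(s_l)|\Lambda_l=O(X)$ by Lemma 1. The cubic term and the remainders contribute $O(|d|)$. This proves (6).

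The first part of (7) is immediate. On $U_i$ the function $z+hp$ has second derivative at least $\kappa_i$. At $s_i$ it has value $\varepsilon_i+hp(s_i)$ and slope $hp'(s_i)$. Its minimum is thus $\varepsilon_i+hp(s_i)+O(h^2p'(s_i)^2)$. Since $|p'(s_i)|\asymp|\nu_i|\sqrt{\varepsilon_i}$, (7) follows.

For (8), note that $\alpha/h=\max(-p/z)\ge\max_l r_l$. On $U_i$ we have $z\asymp\varepsilon_i+u^2$ and

$$-p=r_i\varepsilon_i+O(|\nu_i|\sqrt{\varepsilon_i}\,|u|+|d|u^2).$$

On $U_j$ we have $z\asymp\varepsilon_j+u$ and $-p=r_j\varepsilon_j+O(|d|u)$. Elsewhere $p/z=O(|d|)$. Dividing by $z$, which is at least $\varepsilon_l$ on $U_l$, gives the upper bound. □

The next two lemmas solve (6) in the two cases of Assumption 3.

**Lemma 3.** *In case (V) put $D=\sum_l1/M_{l,0}$ and $\theta=D\Lambda+g^{1/3}$. If $\theta$ is small enough, then*

$$\mu_l=y_l+O(\theta),\qquad |d|=O(D),\qquad \nu_i=O(D\Lambda_i),$$

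$$r_i=2\omega_i\sqrt{\varepsilon_i}\,(1+O(\theta)),\qquad r_j=\lambda_j\varepsilon_j^{\beta}(1+O(\theta)).$$

**Proof.** The vectors $a(s_l)$ form a basis with bounded inverse. Hence $|d|=O(\sum_l|p(s_l)|)=O(|\mu|D)$.

In (6) choose $q$ equal to one at $s_l$ and zero at the other minimizers. Since $\xi_i=O(g)$,

$$\mu_l=y_l+O(g+X+|d|\Lambda)=y_l+O(g+\theta|\mu|).$$

For small $\theta$ this bounds $\mu$ and gives the first estimate. The others follow from Lemma 1. □

**Lemma 4.** *In case (H), with $\beta=0$, put $\eta=g\log(1/g)$. Then $|d|=O(\eta)$, $\nu_i=O(\sqrt g)$, and*

$$r_j=\lambda_j+O(g^{1/3}+|d|\Lambda_j), \tag{9}$$

$$r_i=2\omega_i\sqrt{\varepsilon_i}+O(g^{5/6}),\qquad -p(t_i)/\zeta_i=2\omega_i\sqrt{\varepsilon_i}+O(g^{5/6}). \tag{10}$$

**Proof.** We may now prescribe all the values $q(s_l)$ and $q'(s_i)$. Take one of them equal to one and the others zero. Since $q(t_i)=q(s_i)+q'(s_i)\xi_i+O(g)$, equation (6) gives

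$$\mu_l=y_l+O(g+X+|d|\Lambda_l),\qquad \nu_i=y_i\xi_i+O(g+X+|d|). \tag{11}$$

Multiply the first estimate by $\varepsilon_l\log(1/\varepsilon_l)$. This factor is $O(\eta)$, and its product with $\Lambda_l$ tends to zero with $g$. Summing gives $X=O(\eta)+o(|d|)$. By (H) and Lemma 1,

$$|d|=O\Big(\sum_l|p(s_l)|+\sum_i|p'(s_i)|\Big)=O\Big(X+\sqrt g\sum_i|\nu_i|\Big)=O(\eta)+o(|d|).$$

Thus $|d|$ and $X$ are $O(\eta)$. Now (11) and Lemma 1 give $\nu_i=O(\sqrt g)$, (9), and

$$-p(s_i)=2\omega_i\varepsilon_i^{3/2}(1+O(g^{1/3}))+O(\eta\varepsilon_i),$$

$$-p'(s_i)=2\omega_i\kappa_i\xi_i\sqrt{\varepsilon_i}\,(1+O(g^{1/3}))+O(\eta\sqrt{\varepsilon_i}).$$

The first line is the estimate for $r_i$. Substituting both lines in $p(t_i)=p(s_i)+p'(s_i)\xi_i+O(\eta\xi_i^2)$ and using (3) completes (10). □

Lemma 4 requires no centrality, and this is what will make the $L_1$ bound global.

To connect the local estimates with arbitrary starting points we use the continuous trajectories. As in the finite case, the gradient of the barrier moves along a straight line on each trajectory (Bayer and Lagarias [1]).

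**Lemma 5.** *For any interior $x^{(0)}$, the solution of $dx/d\tau=d(x)$, $x(0)=x^{(0)}$, exists for all $\tau\ge0$ and tends to $x^*$. For large $\tau$ it satisfies $\Lambda_l\asymp\tau$ for every $l$, and in case (H) also $\zeta_i=O(\varepsilon_i)$. The constants may depend on $x^{(0)}$.*

*If this trajectory meets an open set, then so does every run from $x^{(0)}$ with $\sup_k\alpha_k$ small enough.*

**Proof.** The trajectory stays in a compact level set. The derivative of $\int_S aw/z-Rx$ along it is $-Hd=c$, so

$$\int_S\frac{aw}{z}\,ds=\tau c+O(1). \tag{12}$$

Taking the inner product with $x^{(0)}-x(\tau)$ gives $\int w/z=O(1+\tau)$. The slacks are uniformly Lipschitz and $w$ is bounded below, so $\int w/z\to\infty$ if $\min z\to0$. The trajectory therefore cannot reach the boundary in finite time.

Taking the inner product with $x^*-x(\tau)$ gives $\tau g+\int wz^*/z=O(1)$, so $g\to0$. The measures $w\,ds/(\tau z)$ thus have bounded mass and concentrate at the $t_l$. By (12) and the independence of the $a(t_l)$, their mass on $U_l$ tends to $y_l$. Lemma 1 gives $\Lambda_l\asymp\tau$.

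In case (H) fix $i$. Choose $q=a^{\mathrm T}v$ vanishing at every $t_l$, with derivative one at $t_i$ and zero at the other interior zeros of $z^*$. Then $c^{\mathrm T}v=0$, so $\int qw/z=O(1)$ by (12). By Lemma 1 this integral equals

$$\sum_{i'\in I}q(s_{i'})\int_{U_{i'}}w/z+O(1).$$

Here $q(s_i)=-\xi_i+O(|\xi|^2)$, and the other values are $O(|\xi|^2)$. Hence $\tau|\xi|=O(1+\tau|\xi|^2)$. Since $\xi\to0$, we get $\xi=O(1/\tau)$, and (3) gives $\zeta_i=O(\varepsilon_i)$.

Finally, the algorithm is Euler's method, with steps $\alpha_k$, for the locally Lipschitz field $d/\max_S(-p/z)$. This field has the same trajectories as $d$. The last assertion follows from the convergence of Euler's method on compact arcs. □

### 2.3. Chebyshev approximation

**Theorem 1.** *Assume (V) and $\beta=0$. There are $\delta,\bar g>0$ for which the open set*

$$\Omega=\{x\text{ interior}:\ g<\bar g,\ g\Lambda<\delta\}$$

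*has the following properties.*

(a) *Every run which enters $\Omega$ stays there and satisfies*

$$\lim_{k\to\infty}A_k^2\,g_k=K,\qquad \min_j z^{(k)}(t_j)\le\exp\big(-(1-o(1))\sqrt{K/g_k}\big).$$

(b) *For every interior $x^{(0)}$ there is $\alpha_*>0$ such that every run from $x^{(0)}$ with $\alpha_k\le\alpha_*$ enters $\Omega$.*

(c) *The proportion by volume of the feasible points with $g<t$ which lie outside $\Omega$ is $O(t)$ as $t\to0$.*

**Proof.** We choose $\delta$ small, and then $\bar g$ small. The constants in the proof of invariance do not depend on either.

By Lemma 1, $D\asymp\sum_i\varepsilon_i^{3/2}+\sum_j\varepsilon_j$. Thus (4) gives

$$g^{3/2}=O(D),\qquad D=O(g). \tag{13}$$

In $\Omega$ we have $\theta=O(\delta+\bar g^{1/3})$, so Lemma 3 applies. With (8) it gives

$$\alpha/h=\lambda+O(\theta), \tag{14}$$

and in particular $h\asymp\alpha$. By (1),

$$g-g^+=h\sum_l\frac{y_l\mu_l}{M_{l,0}}+O(hg|d|)\ \ge\ c_1hD \tag{15}$$

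for a constant $c_1>0$.

*Invariance.* By (7), Lemma 3 and (13),

$$1-\frac{\varepsilon_i^+}{\varepsilon_i}\le Ch\Big(\sqrt{\varepsilon_i}+\frac{D^2}{\varepsilon_i}\Big)\le C'\Big(\sqrt{\frac{\varepsilon_i}{g}}+\delta^2\Big)\frac{hD}{g}.$$

Choose $\gamma>0$ and $\delta$ with $C'(\sqrt\gamma+\delta^2)\le c_1$. If $\varepsilon_i\le\gamma g$, then (15) gives $\varepsilon_i^+/\varepsilon_i\ge g^+/g$. In any event the middle expression above is $O(\sqrt g+\delta^2)$, so we may assume $\varepsilon_i^+\ge\varepsilon_i/2$. Consequently

$$\varepsilon_i^+/g^+\ \ge\ \min\{\varepsilon_i/g,\ \gamma/2\}. \tag{16}$$

If $\bar g\le\gamma\delta^2/2$, it follows that $(g^+\Lambda_i^+)^2\le\max\{g^2/\varepsilon_i,\,2g/\gamma\}<\delta^2$.

At an endpoint, $hr_j\le\bar\alpha$ gives

$$\Lambda_j^+=\Lambda_j-\log(1-hr_j)\le\Lambda_j+Ch .$$

By (13) and (15), $g^+\le g(1-c_2h\sqrt g)$ for a constant $c_2>0$. If $g\Lambda_j\le\delta/2$, then $g^+\Lambda_j^+\le\delta/2+O(g)<\delta$. Otherwise

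$$g^+\Lambda_j^+\le g\Lambda_j\,(1-c_2h\sqrt g)(1+2Chg/\delta)\le g\Lambda_j$$

for small $\bar g$. Thus $x^+\in\Omega$.

*The limit.* From now on constants may depend on the run. Each step increases $g^{-1/2}$ by at least $c_2h/2$, so $g_k=O(A_k^{-2})$. By (16), $\varepsilon_i\asymp g$ along the run, and so $D\Lambda_i=O(\sqrt g)$. Also $\Lambda_j=O(A_k)$, so $D\Lambda_j\to0$. Hence $\theta\to0$, and (14) gives $h/\alpha_k\to1/\lambda$.

Since $\nu_i^2=O(g)=o(\sqrt{\varepsilon_i})$, equation (7) becomes

$$\varepsilon_i^+/\varepsilon_i=1-(2\omega_i+o(1))h\sqrt{\varepsilon_i}.$$

Therefore $\Lambda_i^+-\Lambda_i=(\omega_i+o(1))h$, and $\Lambda_i\sim\omega_iA_k/\lambda$.

At the endpoints $\Lambda_j^+-\Lambda_j\ge hr_j$, so $\Lambda_j\ge(\lambda_j/\lambda-o(1))A_k$. The $\varepsilon_j$ are thus exponentially small in $A_k$, and (4) gives $A_k^2g_k\to K$. Taking $j$ with $\lambda_j=\lambda$ completes (a).

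*Parts (b) and (c).* On the trajectory of Lemma 5 we have $\Lambda\asymp\tau$ and, by (4), $g=O(\tau^{-2})$. The trajectory therefore enters $\Omega$, which proves (b).

The gradient of $\varepsilon_l$ at $x^*$ is $a(t_l)$. The $\varepsilon_l$ are thus smooth local coordinates, in which the feasible set is an orthant. The feasible points with $g<t$ have volume $\asymp t^n$, and all their coordinates are $O(t)$. For small $t$, those outside $\Omega$ have a coordinate at most $t^2/\delta^2$, so they have volume $O(t^{n+1})$. □

Consider now the best uniform approximation of $f\in C^\infty[0,1]$ by a polynomial $P$ of degree less than $m$, where $m\ge2$:

$$\text{minimize } E\quad\text{subject to}\quad E+P(s)-f(s)\ge0,\quad E-P(s)+f(s)\ge0,\quad s\in[0,1].$$

**Corollary 1.** *If $f^{(m)}$ has no zero in $(0,1)$, this problem satisfies Assumptions 1, 2 and 3(V). For $f(s)=s^m$ and constant $w$, every run which enters $\Omega$ satisfies*

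$$\frac{E^{(k)}-E^*}{E^*}\sim\Big(\frac{\pi m}{2A_k}\Big)^2 .$$

*The same holds with $E^{(k)}$ replaced by $\|f-P^{(k)}\|_\infty$.*

**Proof.** A large $E$ gives an interior point. The optimal error $f-P^*$ attains its maximum modulus with alternating signs at $m+1$ points [3]. By Rolle's theorem its derivative has at most $m-1$ zeros in $[0,1]$, counted with multiplicity. The extremal points are therefore exactly $m-1$ interior points, where the second derivative is nonzero, and the two endpoints, where the first derivative is nonzero.

The $m$th divided difference on these points annihilates polynomials of degree less than $m$, and its coefficients alternate in sign. Their absolute values, normalized to sum to one, are the multipliers $y_l$.

Suppose that a vector $(E,P)$ is orthogonal to every $a(t_l)$. Summing with the weights $y_l$ gives $E=0$. Then $P$ has $m+1$ zeros and vanishes. This proves (V).

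For $f=s^m$ the optimal error is $E^*\cos(m\arccos(2s-1))$, with $E^*=2^{1-2m}$. Hence

$$y_i=\frac1m,\qquad \kappa_i=\frac{2m^2E^*}{\sin^2(i\pi/m)}\quad(1\le i<m),\qquad y_j=\frac1{2m},\qquad \sigma_j=2m^2E^* .$$

With $w=1$ we find $\lambda=mE^*$ and

$$\sum_i\frac{y_i}{\omega_i^2}=\frac{\pi^2}{2mE^*}\sum_{i=1}^{m-1}\sin^2\frac{i\pi}{m}=\frac{\pi^2}{4E^*}.$$

Thus $K=\pi^2m^2E^*/4$. Finally, $E^{(k)}-\|f-P^{(k)}\|_\infty=\min_S z^{(k)}$, which is exponentially small in $A_k$. □

For the test function $s^6$ of [6] and a fixed fraction $\alpha$, the relative error is asymptotic to $9\pi^2/(\alpha k)^2$.

Theorem 1 says nothing about runs which avoid $\Omega$ for ever, and we do not exclude that some of them converge faster. Such behaviour would be unstable. At any interior point with small error, adding $9g^2/\delta^2$ to $E$ raises every slack by this amount and produces a point of $\Omega$. For the next problem there are no exceptional runs.

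### 2.4. $L_1$-approximation

**Theorem 2.** *Assume (H) and $\beta=0$.*

(a) *For every run there is $C>0$ such that*

$$g_k\ge\frac{C}{(1+A_k)^2}\ge\frac{C}{(1+k)^2}\qquad\text{for all }k .$$

*If $g_k\to0$, there is also $C'>0$ such that $z^{(k)}(t_j)\le\exp(-C'/\sqrt{g_k})$ for all $j\in J$ and all large $k$.*

(b) *Every run satisfies $\limsup_k A_k^2g_k\ge K$.*

(c) *For every interior $x^{(0)}$ there is $\alpha_*>0$ such that $A_k^2g_k$ has a finite limit on every run from $x^{(0)}$ with $\alpha_k\le\alpha_*$. For every $K'>K$ there is a nonempty open set of starting points from which every run has $\lim_kA_k^2g_k<K'$.*

**Proof.** (a) Since $g_k$ decreases, we may assume that $g_k\to0$. Discard finitely many iterates, so that $g$ is as small as required. Put $G=\sum_iy_i\zeta_i$, so that $g=G+\sum_jy_j\varepsilon_j$. By (10) and (2),

$$G^+\ge(1-C_1h\sqrt g)\,G,\qquad G^+\ge(1-\bar\alpha)G. \tag{17}$$

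Call $j$ *tame* at the current point if $\Lambda_j\le g^{-2/3}$. In that case $|d|\Lambda_j=O(g^{1/3}\log(1/g))$, and (9) gives $r_j=\lambda_j+o(1)\ge\lambda_j/2$. By (7) and (17),

$$\varepsilon_j^+/G^+\le\varepsilon_j/G,\qquad \Lambda_j^+\ge\Lambda_j+h\lambda_j/2\qquad(j\text{ tame}). \tag{18}$$

If $j$ is not tame, use $h|d|=|x^+-x|=O(\sqrt g)$ in (9). This gives $-hr_j\le\Lambda_j$, and hence

$$\Lambda_j^+\ge\Lambda_j-\log(1+\Lambda_j)\ge\tfrac12g^{-2/3}.$$

Since $g\le g^+/(1-\bar\alpha)$, we obtain

$$\varepsilon_j^+\le(g^+)^2,\qquad \Lambda_j^+\ge(g^+)^{-1/2}\qquad(j\text{ not tame}). \tag{19}$$

We first show that $G$ remains at least a fixed fraction of $g$. Choose $Q\ge1$ such that $\varepsilon_j\le QG$ for all $j$ at the first retained iterate, and put $Y=\sum_jy_j$. If these inequalities hold at some iterate, then (18) and (19) give

$$\varepsilon_j^+\le\max\{QG^+,(g^+)^2\}.$$

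Thus $g^+\le(1+Y)QG^++Y(g^+)^2$. We may assume $2(1+Y)g^+\le1$, a condition independent of $Q$. Then $g^+\le2(1+Y)QG^+$, and so $(g^+)^2\le QG^+$. The inequalities $\varepsilon_j\le QG$ therefore persist, and $g\le Q_1G$ with $Q_1=1+YQ$.

It now follows from (17) that

$$(G^+)^{-1/2}\le G^{-1/2}+C_2h,$$

where $C_2$ depends on the run. Fix $j$, and choose $Q_2\ge\max\{\sqrt{Q_1},\,2C_2/\lambda_j\}$ so large that

$$G^{-1/2}\le Q_2\Lambda_j \tag{20}$$

at the first retained iterate. If $j$ is tame, (18) shows that the step preserves (20). If it is not, (19) gives

$$(G^+)^{-1/2}\le\sqrt{Q_1}\,(g^+)^{-1/2}\le Q_2\Lambda_j^+ .$$

So (20) always holds. As $G\le g$, we have $\Lambda_j\ge1/(Q_2\sqrt g)$, which is the asserted bound on the slack. By (2), each step increases $\Lambda_j$ by at most $\alpha_k/(1-\bar\alpha)$. Hence $\Lambda_j=O(1+A_k)$, and the bound on $g_k$ follows.

(b) We may assume that $A_k^2g_k$ is bounded. Since $\Lambda_j=O(A_k)$, every endpoint is eventually tame. Lemma 4 and (8) then give $h/\alpha_k\to1/\lambda$.

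Put $V=\zeta_i^{-1/2}$. From (10) and $\varepsilon_i\le\zeta_i$,

$$V^+\le V+(\omega_i+o(1))h+O(hg^{5/6}V).$$

The sum of $hg^{5/6}=O(\alpha_kA_k^{-5/3})$ over the run is finite, so the discrete Gronwall inequality gives $V=O(A_k)$. Then $g^{5/6}V\to0$, and the same recurrence gives $V\le(\omega_i/\lambda+o(1))A_k$. Since $g\ge\sum_iy_i\zeta_i$, this proves (b).

(c) Fix $Q>1$ so large that $[1/Q,Q]$ contains all the numbers $\omega_i/2$, $2\omega_i$, $\lambda_j/2$ and $2\lambda_j/(1-\bar\alpha)$. Suppose that an iterate near $x^*$ satisfies

$$T/Q<\Lambda_l<QT,\qquad \zeta_i<Q\varepsilon_i\qquad\text{for all } l,\ i, \tag{21}$$

where $T$ is large in terms of $Q$. Let $\tau$ be $T$ plus the sum of the step lengths $h$ taken since that iterate. We claim that from then on

$$\tau/Q<\Lambda_l<Q\tau,\qquad \zeta_i<2Q\varepsilon_i .$$

Assume this up to the current iterate. Then $g=O(\tau^{-2})$, with constants now depending on $Q$. Every endpoint is tame, and $\alpha/h=\lambda+o(1)$ as $\tau\to\infty$. By (7) and Lemma 4, each of $\varepsilon_i$ and $\zeta_i$ is multiplied by a factor

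$$1-2h\omega_i/\Lambda_i+O(h\tau^{-5/3}).$$

Hence $\Lambda_i$ increases by $(\omega_i+O(\tau^{-2/3}))h$. Each $\Lambda_j$ increases by between $\lambda_jh/2$ and $2\lambda_jh/(1-\bar\alpha)$. This preserves the bounds on $\Lambda_l$. The increments of $\log(\zeta_i/\varepsilon_i)$ are $O(h\tau^{-5/3})$, with absolute sum $O(T^{-2/3})$. This proves the claim.

It also shows that $\zeta_i/\varepsilon_i$ tends to a limit $\rho_i$, within a factor $1+O(T^{-2/3})$ of its value at the iterate satisfying (21). Since $\Lambda_i\sim\omega_iA_k/\lambda$ and the $\varepsilon_j$ are exponentially small,

$$A_k^2g_k\to\lambda^2\sum_i\rho_iy_i/\omega_i^2 .$$

By Lemma 5, each trajectory meets the open set (21) for a suitable $Q$ and every large $T$. This gives the first assertion of (c).

For the second, use (H) to prescribe $z(t_i)=T^{-2}$, $z'(t_i)=0$ and $z(t_j)=\exp(-T)$. For large $T$ this defines an interior point near $x^*$ which satisfies (21) with $\zeta_i=\varepsilon_i$. Every run from a small neighbourhood of it has $\rho_i=1+O(T^{-2/3})$. □

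Part (a) is also a statement about precision. Along a convergent run, an error $g$ is accompanied by an endpoint slack which takes at least of order $g^{-1/2}$ decimal places to distinguish from zero.

We apply the theorem to approximation of $f\in C^\infty[0,1]$ from above by a polynomial $P$ of degree less than $n$:

$$\text{minimize }\int_0^1P(s)\,ds\quad\text{subject to}\quad P(s)\ge f(s),\quad s\in[0,1].$$

The solution of this problem by quadrature rules is classical (Bojanic and DeVore [2]).

**Corollary 2.** *Let $n\ge3$. Suppose that $f^{(n)}>0$ on $(0,1)$, or that $n$ is odd and $f^{(n)}<0$ on $(0,1)$. Then Assumptions 1, 2 and 3(H) hold. In particular, Theorem 2 applies to the test problem of* [6, Section 2.4].

**Proof.** A large constant $P$ is an interior point. For even $n$ take the Lobatto rule with $n/2+1$ nodes. For odd $n$ take the Radau rule with $(n+1)/2$ nodes, with the fixed node at $1$ if $f^{(n)}>0$ and at $0$ otherwise. These rules have positive weights $y_l$ and are exact for degree less than $n$ [4]. Thus $c=\sum_ly_la(t_l)$, and there is at least one interior node.

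Let $P^*$ interpolate $f$ at all the nodes and $f'$ at the interior nodes. These are $n$ Hermite conditions, so (H) holds. If $\Pi$ is the monic polynomial with the nodes as zeros, the interior ones doubled, then

$$P^*(s)-f(s)=-f[\text{nodes},s]\,\Pi(s).$$

By the Hermite–Genocchi formula, the divided difference is nonzero on $[0,1]$ and has the sign of $f^{(n)}$. Our choice of rule gives $\Pi$ the opposite sign. So $z^*\ge0$, with exactly double zeros at the interior nodes, simple zeros at the end nodes, and no other zeros.

The test problem has $n=7$ and $f=-\sum_{e=0}^4s^{2e}$, so that $f^{(7)}=-8!\,s$. □

## 3. Changing the inner product

Theorems 1 and 2 hold for every $R$ and every smooth positive weight. In case (V), however, a singularity of any order $\beta\in(0,1)$ at the endpoints removes the obstruction.

For $\beta>0$ put

$$T_i=\frac{\Lambda_i}{2\omega_i},\qquad T_j=\frac{\Lambda_j}{\lambda_j},\qquad T=\min_lT_l,\qquad \beta_0=\min\{\beta,\tfrac12\}.$$

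A point is well centred when the $T_l$ are comparable.

**Theorem 3.** *Assume (V) and $0<\beta<1$. For every $Q\ge4/(\beta_0(1-\bar\alpha))$ there is $\bar g>0$ such that every run which enters the nonempty open set*

$$\Omega_Q=\{x\text{ interior}:\ g<\bar g,\ \max_lT_l<QT\}$$

*stays there and satisfies*

$$g_k=O\Big(\prod_{e<k}(1+\beta_0\alpha_e/2)^{-1}\Big),$$

*with a constant depending on the run. If $\beta=\frac12$ and $\alpha_k=\alpha\le\frac23$, such a run has $g_k^{1/k}\to1-\alpha$.*

*From any interior starting point, every run with small enough fractions enters one of the sets $\Omega_Q$.*

**Proof.** The set is nonempty because the $\varepsilon_l$ are local coordinates at $x^*$. Below, constants may depend on $Q$, and $o(1)$ refers to $g\to0$ in $\Omega_Q$.

Put $\beta_i=\frac12$ and $\beta_j=\beta$, so that $\Lambda_l=\varepsilon_l^{-\beta_l}\asymp T$. By (4), $g\asymp\sum_lT^{-1/\beta_l}$, and so $gT=o(1)$. Lemma 1 gives $D\asymp\sum_l\varepsilon_l/\Lambda_l\asymp g/T$. Hence $\theta=o(1)$, and Lemma 3 gives

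$$r_l=\frac{1+o(1)}{T_l},\qquad |d|+\sum_i|\nu_i|=O(g)=o(1/T).$$

By (8), $h=\alpha T(1+o(1))$. By (7),

$$T_l^+=T_l(1-u_l)^{-\beta_l},\qquad u_l:=1-\frac{\varepsilon_l^+}{\varepsilon_l}=\frac{\alpha T}{T_l}(1+o(1)). \tag{22}$$

Also $u_l\le\bar\alpha$ by (2). Since $1+\beta_lu\le(1-u)^{-\beta_l}\le(1-u)^{-1}$ for $0\le u<1$, we find for small $\bar g$ that

$$\frac{\beta_0\alpha T}{2}\le T_l^+-T_l\le\frac{2\alpha T}{1-\bar\alpha}.$$

Thus $T^+\ge(1+\beta_0\alpha/2)T$, and the choice of $Q$ gives $\max_lT_l^+<QT^+$. This proves invariance. The rate follows from $g=O(1/T)$.

If $\beta=\frac12$, then (22) reads

$$T_l^+/T=\psi(T_l/T)(1+o(1)),\qquad \psi(t)=t^{3/2}(t-\alpha)^{-1/2}.$$

The function $\psi$ increases for $t\ge3\alpha/2$, and hence on $[1,\infty)$ when $\alpha\le\frac23$. Therefore $T^+/T\to\psi(1)=(1-\alpha)^{-1/2}$. As $g\asymp T^{-2}$, we obtain $g_k^{1/k}\to1-\alpha$.

The last assertion follows from Lemma 5, since $\Lambda_l\asymp\tau$ on each trajectory. □

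Inequality (2) does not depend on the search direction, so no inner product can give a rate better than $1-\alpha$. For the problems of Corollary 1, with $\alpha\le\frac23$ and a well-centred start near the optimum, the Chebyshev weight $(s(1-s))^{-1/2}$ attains this rate.

## 4. Discretizing the index set

Three versions of the algorithm on the grid $\{0,1/N,\dots,1\}$, $N$ even, are considered in [6, Section 3]. Each has $R=I$, replaces the integral in $H$ by a weighted sum, and takes the maximum in Step 2 over the grid. The weights are those of Simpson's rule, those of Simpson's rule multiplied by $N$, or all equal to one. Let $g_{k,N}$ be the error of the $k$th iterate, measured from the optimal value of the discretized problem.

**Corollary 3.** *Take a problem from Corollary 2, an interior starting point, a fixed $\alpha\in(0,1)$, and any of the three versions. There is $C>0$ such that*

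$$\liminf_{N\to\infty}g_{k,N}\ge\frac{C}{(1+k)^2}\qquad\text{for every }k .$$

**Proof.** For the first version the discrete matrix converges to $H$ with $R=I$ and $w=1$. For the other two it converges, after division by $N$, to $H$ with $R=0$ and $w=1$. Dividing the matrix by a scalar does not change the iterates.

These limits, and the convergence of the grid maximum in Step 2, are uniform on compact sets of interior points. By induction on $k$, the $k$th discrete iterate tends to the $k$th iterate of the corresponding exact run. The discretized problem is a relaxation, so its optimal value is at most $c^{\mathrm T}x^*$. Hence $\liminf_Ng_{k,N}\ge g_k$, and Theorem 2(a) applies. □

The corollary concerns refinement of the grid, and does not conflict with the improvement which rescaling the weights gave on the fixed grid of [6]. It shows that the linear convergence estimate of that paper cannot be made uniform in the grid, even on its own $L_1$ test problem. For each of the three versions, each interior starting point and each fixed fraction, an iteration count which guarantees error $\varepsilon$ on all fine grids must be at least of order $\varepsilon^{-1/2}$.

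## References

[1] D.A. Bayer and J.C. Lagarias, "The nonlinear geometry of linear programming II: Legendre transform coordinates and central trajectories," *Transactions of the American Mathematical Society* 314 (1989) 527–581.

[2] R. Bojanic and R. DeVore, "On polynomials of best one sided approximation," *L'Enseignement Mathématique* 12 (1966) 139–164.

[3] E.W. Cheney, *Introduction to Approximation Theory* (McGraw-Hill, New York, 1966).

[4] P.J. Davis and P. Rabinowitz, *Methods of Numerical Integration* (Academic Press, New York, 1975).

[5] I.I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674–675.

[6] M.C. Ferris and A.B. Philpott, "An interior point algorithm for semi-infinite linear programming," *Mathematical Programming* 43 (1989) 257–276.

[7] M.C. Ferris and A.B. Philpott, "On affine scaling and semi-infinite programming," *Mathematical Programming* 56 (1992) 361–364.

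[8] R. Hettich and K.O. Kortanek, "Semi-infinite programming: theory, methods, and applications," *SIAM Review* 35 (1993) 380–429.

[9] M. Muramatsu, "Affine scaling algorithm fails for semidefinite programming," *Mathematical Programming* 83 (1998) 393–406.

[10] M.J.D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming," *Mathematical Programming* 62 (1993) 153–197.

[11] U. Schättler, "An interior-point method for semi-infinite programming problems," *Annals of Operations Research* 62 (1996) 277–301.

[12] M.J. Todd, "Interior-point algorithms for semi-infinite programming," *Mathematical Programming* 65 (1994) 217–245.

[13] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization* 5 (1995) 525–551.

[14] L. Tunçel and M.J. Todd, "Asymptotic behavior of interior-point methods: a view from semi-infinite programming," *Mathematics of Operations Research* 21 (1996) 354–381.

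[15] R.J. Vanderbei, "Affine-scaling trajectories associated with a semi-infinite linear program," *Mathematics of Operations Research* 20 (1995) 163–174.
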